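# EXACT TEMPORAL DECOMPOSITION WITH LOGARITHMIC OVERLAP FOR RANDOMLY PERTURBED UNIT COMMITMENT WITH FLEXIBLE SUPPLY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study overlapping temporal decomposition for unit commitment with $N$ units and $T$ periods. The model allows integer variables, linear costs, and hard balance constraints. We assume that units have bounded size and cost, that their intertemporal constraints act on binary decisions and satisfy a reachability condition, and that residual demand is served by a flexible supply whose price moves by $O(1/N)$ per unit of load. The cost coefficients of the binary variables are independently perturbed, with a density whose logarithm is Lipschitz, such as a Laplace density of any fixed scale. We prove that an overlap of order $\log(NT)$ recovers the global optimum of the perturbed problem exactly, with high probability and for arbitrary boundary conditions. Logarithmic growth in $N$ is necessary, and without flexible supply the required overlap can grow linearly in $N$. Under the same assumptions, the optimum can be computed in polynomial time with high probability. The constants are independent of $N$ and $T$ but depend on the perturbation law.

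**Key words.** temporal decomposition, unit commitment, mixed-integer programming, sensitivity analysis, smoothed analysis

**AMS subject classifications.** 90C11, 49M27, 90C31, 60K35

## 1. Introduction

A production cost model simulates a power system by scheduling its generators hour by hour over several years. A common way to parallelize the computation is to cut the horizon into intervals, extend each by a buffer, solve the extended problems independently, and discard the buffers. Experiments indicate that short buffers suffice [1].

Xu and Anitescu [19] gave a theoretical basis for this method. For linear-quadratic problems with control bounds and uniformly controllable active sets, they proved that the error decays exponentially in the buffer size. They left open three features of actual production cost models: linear objectives, integer variables, and path constraints. Their numerical study raises a further question. A model with two generators needed a buffer of about the same length as the much larger system in [1]. Why should the buffer be so insensitive to the number of generators?

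Exponential decay of sensitivity has since been established for nonlinear and graph-structured programs [17, 18], under smoothness and second-order conditions that exclude integer variables. For discrete problems, there are decomposition methods that coordinate their subproblems [13], conditions for near-optimality of rolling horizons [10], and computational evidence on large systems [5]. Random problems with a fixed finite state space are known to forget their boundary conditions [15]. Applied to a fleet, however, the usual argument waits until all units are reset simultaneously, which takes a time exponential in the fleet size. In the opposite regime, large fleets have a small relative duality gap [3], and monotone mean field models have exponential turnpike properties [6, 11]. Those results concern approximate costs or population averages and do not identify the optimal schedule of a finite fleet.

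We consider the problem

$$\min_{x,y,z}\ \sum_{t=1}^T\Big[g_t(z_t)+\sum_{i=1}^N\Big(c^i_t(x^i_{t-\tau:t})+\langle\xi^i_t,x^i_t\rangle+h^i_t(x^i_t,y^i_t)\Big)\Big]\tag{1.1a}$$

$$\text{s.t.}\quad \sum_{i=1}^N y^i_t+z_t=d_t,\qquad 1\le t\le T,\tag{1.1b}$$

$$x^i_t\in\{0,1\}^r,\qquad y^i_t,\,z_t\in\mathbb R^m,\tag{1.1c}$$

where the decisions before period 1 are given. Here $x^i_t$ contains the discrete decisions of unit $i$, $y^i_t$ is its injection, and $d_t$ is the demand. The functions $c^i_t$ and $h^i_t$ may take the value $+\infty$. The first encodes start-up costs and minimum up and down times, and the second encodes production costs and output limits. The function $g_t$ is the cost of serving the remaining demand from resources without intertemporal constraints, like the fast generator in [19, section 4]. The vectors $\xi^i_t$ are random perturbations of the cost coefficients.

Under the assumptions summarized in the abstract and stated in section 2, our main result (Theorem 3.6) is that a subproblem with buffer size $\Omega$ returns the globally optimal decisions of *all* $N$ units on its inner interval with probability at least

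$$1-CNe^{-c\Omega}.$$

This holds simultaneously for all boundary conditions, with constants independent of $N$, $T$, and the demand sequence. Although the state space is exponentially large in $N$, doubling the fleet thus adds only a constant to the sufficient buffer size. To our knowledge, this is the first exact recovery guarantee for temporal decomposition with a buffer logarithmic in the number of units.

The proof works at two scales. While two solutions disagree on many units, convexity of the dispatch makes their prices approach each other exponentially. This step uses the monotonicity argument of Lasry and Lions [14] and standard exponential weights. It stops when only a bounded number of units disagree, because integrality effects are then as large as the price differences. At that scale, we show that there are periods in which no unit is close to changing its decision, and that these periods separate the two solutions exactly.

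Both steps require counting nearly indifferent units at prices that themselves depend on all the perturbations. Proposition 2.8 resolves this dependence by bounding the reduced costs at the integer optimum from below by an array of *independent* exponential variables. It is a sequential form of the isolation arguments in [2, 16]. We also use the known idea that a large fluctuation of the cost can reset a single minimizer [4, 15].

Section 2 states the assumptions and studies reduced costs. Section 3 proves exactness of the decomposition. Section 4 gives two lower bounds and the polynomial-time algorithm. Supporting lemmas are proved in Appendix A.

## 2. Unit commitment problem with perturbed costs

All intervals are intervals of integers. A schedule $v=(v_1,\dots,v_T)$ of unit $i$ is *feasible* if every $c^i_t(v_{t-\tau:t})$ is finite. A fleet schedule $x=(x^1,\dots,x^N)$ is feasible if each $x^i$ is.

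*Assumption* 2.1. There are $C_0>0$ and an integer $\tau\ge1$ such that the following hold for each unit $i$.

(a) Each $c^i_t$ takes values in $[0,C_0]\cup\{+\infty\}$, and a feasible schedule exists.

(b) For feasible $v,v'$ and $0\le t\le T-\tau$, some feasible schedule equals $v$ on $[1,t]$ and $v'$ on $[t+\tau+1,T]$.

(c) Each $h^i_t(u,\cdot)$ is convex and lower semicontinuous. Its domain is a nonempty subset of the Euclidean unit ball, on which it takes values in $[0,C_0]$.

A unit with minimum up and down times at most $\tau_0$ satisfies (b) with $\tau=2\tau_0$: it holds its current state for $\tau_0$ periods and the target state for the next $\tau_0$. Ramp limits and storage can be represented with finitely many mutually reachable levels. Intertemporal constraints on continuous variables are not covered.

*Assumption* 2.2. Each $g_t:\mathbb R^m\to\mathbb R$ is convex. There is $\beta\ge1$ such that, for all $z,z'$ within distance $N$ of $d_t$ and all $p\in\partial g_t(z)$, $p'\in\partial g_t(z')$, we have $\|p\|\le C_0$ and

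$$\langle p-p',z-z'\rangle\ \ge\ \frac N\beta\|p-p'\|^2-\frac\beta N.\tag{2.1}$$

This assumption says that flexible supply grows with the fleet and that its supply curve has no large gaps. It holds for $g_t(z)=\|z\|^2/N$ when $\|d_t\|=O(N)$.

It also allows linear costs. Let $m=1$, and let $g_t$ be piecewise linear with bounded slopes, pieces of length at least one, and slope increments at most $\gamma/N$. Then $|p-p'|\le\gamma(|z-z'|+1)/N$, which gives (2.1) with $\beta=2\gamma$. For $m$ buses with such supply curves, let

$$g_t(z)=\min_{e\in\Pi}\sum_{j=1}^m g_{t,j}(z_j-e_j),$$

where $\Pi$ is the polytope of net imports permitted by the DC flow equations and line limits. Summing over buses and using monotonicity of the normal cone of $\Pi$ gives (2.1) with $\beta=2m\gamma$. Thus (1.1) includes network-constrained mixed-integer linear programs.

*Assumption* 2.3. The $NTr$ coordinates of $\xi$ are independent, with a common positive density $\psi$ satisfying $|\log\psi(s)-\log\psi(s')|\le|s-s'|/\sigma$ for some $\sigma>0$.

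Laplace and logistic laws of any scale qualify. Gaussian and compactly supported laws do not. Throughout, $C$ and $c$ denote positive constants that depend only on $r,\tau,C_0,\beta,\psi$ and may change between occurrences.

### 2.1. Prices and reduced costs

For $u=(u^1,\dots,u^N)$, define the dispatch cost

$$G_t(u)=\min\Big\{g_t(z)+\sum_i h^i_t(u^i,y^i):\ z+\sum_i y^i=d_t\Big\}.$$

Problem (1.1) then consists of minimizing

$$\Gamma(x)=\sum_iK^i(x^i)+\sum_tG_t(x_t),\qquad K^i(v)=\sum_t\big(c^i_t(v_{t-\tau:t})+\langle\xi^i_t,v_t\rangle\big).$$

Distinct feasible schedules almost surely have distinct costs. We denote the unique minimizer by $x^*$.

Since $g_t$ is finite, an optimal dispatch has a price $p\in\partial g_t(z)$ with $p\in\partial_yh^i_t(u^i,y^i)$ for all $i$. We fix one such price $p_t(u)$ for each $t$ and $u$, independently of $\xi$, and set

$$\pi^i_t(u^i,p)=\min_y\big[h^i_t(u^i,y)-\langle p,y\rangle\big].$$

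This function is 1-Lipschitz in $p$ and lies in $[-C_0,2C_0]$ when $\|p\|\le C_0$.

**LEMMA 2.4.** *Under Assumptions 2.1 and 2.2, let $p=p_t(u)$, $\hat p=p_t(\hat u)$, and*

$$\Delta^i(q)=\pi^i_t(\hat u^i,q)-\pi^i_t(u^i,q),\qquad w^i=\Delta^i(\hat p)-\Delta^i(p).$$

*Then the following hold.*

(a) $G_t(\hat u)-G_t(u)\ge\sum_i\Delta^i(p)$.

(b) $|w^i|\le2\|\hat p-p\|$ *and* $\sum_iw^i\ge (N/\beta)\|\hat p-p\|^2-\beta/N$.

(c) *If $u$ and $\hat u$ differ only in unit $i$, then* $G_t(\hat u)-G_t(u)\le\Delta^i(p)+5\beta/N$.

*Proof.* See Appendix A.1. ∎

**DEFINITION 2.5.** *For a feasible fleet schedule $x$ and a feasible schedule $v$ of unit $i$, define the reduced cost and the corrected reduced cost by*

$$\Lambda^i_x(v)=K^i(v)-K^i(x^i)+\sum_t\big[\pi^i_t(v_t,p_t(x_t))-\pi^i_t(x^i_t,p_t(x_t))\big],$$

$$R^i_x(v)=\Lambda^i_x(v)+\frac{5\beta}N\,\#\{t:v_t\ne x^i_t\}.$$

Write $x[i,v]$ for $x$ with $x^i$ replaced by $v$. Lemma 2.4 gives, for feasible $\hat x$,

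$$\Gamma(\hat x)-\Gamma(x)\ge\sum_i\Lambda^i_x(\hat x^i),\qquad \Gamma(x[i,v])-\Gamma(x)\le R^i_x(v).\tag{2.2}$$

In particular, $R^i_{x^*}\ge0$.

To compare two feasible schedules of one unit, list the periods in which they differ, and split the list wherever consecutive entries are more than $\tau$ apart. The smallest interval containing one of the resulting pieces is a *discrepancy*. Each term $c^i_t$ involves at most one discrepancy. This gives the following *exchange property*: swapping the schedules on any collection of their discrepancies preserves their feasibility and the sum of their costs $K^i$. Moreover, the change in each cost is additive over the swapped discrepancies.

### 2.2. Independent lower bounds on reduced costs

Fix a feasible fleet schedule $\bar x$ that does not depend on $\xi$. Divide the horizon into consecutive *blocks* of length $3\tau$, leaving fewer than $3\tau$ periods at the end. The middle third of a block is its *core*.

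**DEFINITION 2.6.** *Let $K_0=13\tau C_0+15\tau\beta+1$. A block $Q$ with core $Q^\circ$ is forcing for unit $i$ if*

$$(1-2\bar x^i_{t,j})\,\xi^i_{t,j}>K_0+\sum_{s\in Q\setminus Q^\circ}\|\xi^i_s\|_1\qquad\text{for all }t\in Q^\circ,\ 1\le j\le r.\tag{2.3}$$

*Toss an independent fair coin for each unit and block. The block is a wall of unit $i$ if it is forcing and the coin shows heads.*

The coins are used only in the analysis. They ensure that conditioning on the absence of a wall changes the density of $\xi$ by a bounded factor.

Wall indicators are independent. Since $\psi>0$, each equals one with probability at least some constant $q\in(0,1/2]$. For an interval $J$, let $\chi^i_J$ be the indicator that $J$ contains no wall of unit $i$. As $J$ contains at least $|J|/(3\tau)-2$ blocks,

$$\mathbb E\chi^i_J\le4e^{-3\lambda|J|},\qquad\lambda=\frac q{9\tau}.\tag{2.4}$$

**LEMMA 2.7.** *Under Assumptions 2.1 and 2.2, let $Q$ be a wall of unit $i$, and let a feasible schedule $v$ differ from $\bar x^i$ on $Q^\circ$. There is a feasible $v'$, equal to $v$ outside $Q$, such that $R^i_x(v')\le R^i_x(v)-1$ for every feasible $x$.*

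*Proof.* Apply Assumption 2.1(b) twice to obtain $v'$ equal to $v$ outside $Q$ and to $\bar x^i$ on $Q^\circ$. By (2.3), the perturbation cost decreases by more than $K_0$. The terms $c^i_t$ increase by at most $4\tau C_0$, the terms $\pi^i_t$ by at most $9\tau C_0$, and the correction by at most $15\tau\beta$. ∎

Taking $v=x^i$ and using (2.2), we see that a schedule $x$ that cannot be improved by changing unit $i$ within the wall $Q$ satisfies $x^i=\bar x^i$ on $Q^\circ$. This applies to $x^*$ at every wall.

The next result is the main probabilistic tool.

**PROPOSITION 2.8.** *Under Assumptions 2.1–2.3, let $\alpha=2r(1+r\tau)/\sigma$. On an extension of the probability space, there are independent exponential variables $U^i_t$ of rate $\alpha$, independent of the walls, with the following property almost surely. If a feasible $v\ne x^{*i}$ agrees with $x^{*i}$ on the cores of all walls of unit $i$, and $t$ is the last period in which they differ, then*

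$$R^i_{x^*}(v)\ge U^i_t.$$

*Proof.* Condition on all wall indicators and on $x^*=a$, for values having positive probability. For each coordinate $e=(i,t,j)$, put $\eta_e=(1-2a_e)\xi_e$. The perturbation contributes $\sum_{e:x_e\ne a_e}\eta_e$ to $\Gamma(x)-\Gamma(a)$. Hence increasing any $\eta_e$ preserves the event $x^*=a$. The conditional density is proportional to

$$\mathbf 1_{\{x^*=a\}}\ \prod_e\psi(\xi_e)\ \prod_{\text{walls}}\mathbf 1_{\{\text{forcing}\}}\ \prod_{\text{other unit-block pairs}}\Big(1-\tfrac12\mathbf 1_{\{\text{forcing}\}}\Big).\tag{2.5}$$

Call a coordinate *pinned* if it belongs to the core of a wall of its unit, and *free* otherwise. We have $a=\bar x$ at pinned coordinates. Order the free coordinates by time, breaking ties in a fixed way.

For a free coordinate $e$ of unit $i$, let $\mu_e$ be the minimum of $R^i_a(v)$ over feasible $v$ that agree with $a^i$ at pinned coordinates and whose last coordinate of disagreement is $e$. An empty minimum is $+\infty$. Because $a$ is fixed, the prices in $R^i_a$ are deterministic. Therefore

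$$\mu_e=\eta_e-\theta_e,$$

where $\theta_e\in[-\infty,\infty)$ depends only on earlier free coordinates. Optimality of $a$ gives $\mu_e\ge0$.

Let $f$ be the conditional density of $\eta_e$ given the earlier free coordinates. It is obtained from (2.5) by integrating over the later free coordinates and all pinned coordinates. For $u\ge0$, consider the translation that adds $u$ to $\eta_e$ and, if $e$ lies in a wall, also adds $u$ to the $r\tau$ pinned coordinates of $\eta$ in that wall. This translation preserves $x^*=a$ and preserves (2.3) at every wall. It multiplies the product of the densities $\psi$ by at least $e^{-(1+r\tau)u/\sigma}$, and the last product in (2.5) by at least $1/2$. Consequently,

$$f(s+u)\ge\tfrac12e^{-(1+r\tau)u/\sigma}f(s).$$

Integrating over $u\ge0$ shows that the survival function $\bar F(s)=\int_s^\infty f$ satisfies $f\le(\alpha/r)\bar F$. Since $\bar F(\theta_e)=1$, we obtain $\bar F(\eta_e)\ge e^{-\alpha\mu_e/r}$. Thus

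$$E_e:=-(r/\alpha)\log\bar F(\eta_e)\le\mu_e.$$

Given the earlier free coordinates, $\bar F(\eta_e)$ is uniform on $(0,1)$. The variables $E_e$ are therefore independent exponentials of rate $\alpha/r$. For pinned $e$, let $E_e$ be additional independent variables with the same law.

The resulting joint law does not depend on the values on which we conditioned, so the array is independent of the walls. Setting $U^i_t=\min_jE_{(i,t,j)}$ completes the proof. ∎

## 3. A temporal decomposition approach

Partition $[1,T]$ into intervals $S_1,\dots,S_{n_0}$. For an interval $S$ and an integer buffer size $\Omega\ge1$, its embedding region is

$$F=\{t\in[1,T]:\operatorname{dist}(t,S)\le\Omega\}.\tag{3.1}$$

**DEFINITION 3.1.** *A feasible fleet schedule $b$ is optimal on $F$ if no feasible change confined to $F$ decreases $\Gamma$. It is unitwise optimal on $F$ if no such change of a single unit decreases $\Gamma$.*

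A schedule optimal on $F$ is obtained by fixing any feasible guess outside $F$ and optimizing inside. Only the guess and the data within $\tau$ periods of $F$ enter this subproblem. The decomposition method solves one such problem for each $S_k$, keeps its decisions on $S_k$, and concatenates them. Different subproblems may use unrelated guesses.

We first measure how many units are nearly indifferent on an interval $J\subset[1,T]$. Write $\ell=|J|$, and define

$$\nu_J(s)=\#\{i:\chi^i_J=1,\ NU^i_{\max J}\le s\},\qquad\vartheta_\ell=36\alpha e^{-\lambda\ell}.$$

Fix $0<\kappa\le\lambda/2$ so small that

$$104\,\beta^2\kappa\sum_{\ell\ge1}\ell^3e^{\lambda\ell/2}\vartheta_\ell\le1.\tag{3.2}$$

**DEFINITION 3.2.** *The excess $H_J$ is the least nonnegative integer such that*

$$\nu_J(10\beta\ell+X)\le\vartheta_\ell\,(X-1/\kappa)_++H_J\qquad\text{for all }X\ge0.\tag{3.3}$$

The excess depends only on the wall indicators and the variables $U^i_t$ within $J$, and it is nonincreasing in each of them.

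**LEMMA 3.3.** *Under Assumptions 2.1–2.3, $\mathbb P(H_J=0)\ge c$, and $\mathbb P(H_J\ge H)\le Ce^{-2\lambda\ell H}$ for every integer $H\ge1$.*

*Proof.* See Appendix A.2. ∎

We now bound the number of incorrectly scheduled units in terms of the excesses.

**PROPOSITION 3.4.** *Under Assumptions 2.1–2.3, let $F'\subset F\subset[1,T]$ be intervals. Suppose each unit has a wall in $F$ to the left of $F'$ unless $1\in F$, and a wall in $F$ to the right of $F'$ unless $T\in F$. Let $b$ be unitwise optimal on $F$. For $s\in F'$, let $k_s$ be the number of units for which a discrepancy between $b^i$ and $x^{*i}$ contains $s$. Then*

$$k_s\le C\sum_Je^{-\kappa\operatorname{dist}(s,J)}\,\ell e^{\lambda\ell}H_J^2+CN^2e^{-\kappa d},\tag{3.4}$$

*where $d=\operatorname{dist}(s,[1,T]\setminus F')$.*

*Proof.* Let $\mathcal D$ be the set of pairs $(i,J)$ such that $J$ is a discrepancy between $b^i$ and $x^{*i}$ that meets $F'$. By Lemma 2.7, these two schedules agree on the core of every wall of unit $i$ contained in $F$. A core has $\tau$ periods, so no discrepancy meets such a core. The walls on the two sides of $F'$ therefore confine $J$ to $F$, and every block that $J$ meets is contained in $F$. It follows that $J$ meets no wall core of unit $i$. In particular, $\chi^i_J=1$.

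Apply Lemma 2.4 with $u=x^*_t$ and $\hat u=b_t$, and write

$$W^i_t=Nw^i,\qquad\delta_t=2N\|p_t(b_t)-p_t(x^*_t)\|,\qquad X_J=\sum_{t\in J}\delta_t.$$

Then $|W^i_t|\le\delta_t\le4C_0N$.

For $(i,J)\in\mathcal D$, let $v$ and $v'$ be obtained from $x^{*i}$ and $b^i$, respectively, by swapping them on $J$. The exchange property gives

$$N\big[R^i_{x^*}(v)+R^i_b(v')\big]\le10\beta\ell-\sum_{t\in J}W^i_t.$$

Unitwise optimality and (2.2) imply $R^i_b(v')\ge0$. By Proposition 2.8,

$$0\le NU^i_{\max J}\le10\beta\ell-\sum_{t\in J}W^i_t\le10\beta\ell+X_J.\tag{3.5}$$

Hence the number $n_J$ of units with $(i,J)\in\mathcal D$ satisfies

$$n_J\le\vartheta_\ell(X_J-1/\kappa)_++H_J.\tag{3.6}$$

Next, for every $t\in[1,T]$,

$$\frac{\delta_t^2}{4\beta}\le\sum_{(i,J)\in\mathcal D:\ t\in J}(W^i_t+\beta)+CN^2\,\mathbf 1_{\{t\notin F'\}}.\tag{3.7}$$

Indeed, if $t\in F'$ and the sum is empty, then $b_t=x^*_t$ and $\delta_t=0$. If $t\in F'$ and the sum is nonempty, it includes every nonzero $W^i_t$, and Lemma 2.4(b) applies. For $t\notin F'$, use the bounds on $W^i_t$ and $\delta_t$.

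Let $\varphi_t=e^{-\kappa|t-s|}$ and $\varphi_J=\max_{t\in J}\varphi_t$. For $t\in J$ we have $0\le\varphi_J-\varphi_t\le\kappa\ell\varphi_J$. Together with (3.5), this gives

$$\sum_{t\in J}\varphi_t(W^i_t+\beta)\le\varphi_J\ell\,(\kappa X_J+11\beta),\qquad(i,J)\in\mathcal D.$$

Define

$$\mathcal E=\sum_t\varphi_t\delta_t^2,\qquad\mathcal B=\sum_J\varphi_J\ell\,n_J(\kappa X_J+11\beta).$$

Multiplying (3.7) by $\varphi_t$ and summing yields

$$\frac{\mathcal E}{4\beta}\le\mathcal B+CN^2e^{-\kappa d}.\tag{3.8}$$

The first term in (3.6) vanishes unless $\kappa X_J\ge1$. Using also $H_JX_J\le\vartheta_\ell X_J^2+H_J^2/\vartheta_\ell$ and $H_J\le H_J^2$, we obtain

$$n_J(\kappa X_J+11\beta)\le13\beta\kappa\vartheta_\ell X_J^2+(\vartheta_\ell^{-1}+11\beta)H_J^2.$$

By the Cauchy–Schwarz inequality, $\varphi_JX_J^2\le\ell e^{\kappa\ell}\sum_{t\in J}\varphi_t\delta_t^2$. Each period belongs to at most $\ell$ intervals of length $\ell$. Thus (3.2) implies

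$$\mathcal B\le\frac{\mathcal E}{8\beta}+C\sum_J\varphi_J\ell e^{\lambda\ell}H_J^2.$$

Substituting (3.8) and absorbing $\mathcal B/2$ bounds $\mathcal B$ by the right-hand side of (3.4). Finally, $k_s=\sum_{J\ni s}n_J\le\mathcal B$. ∎

The sum in (3.4) has bounded expectation but does not become small as the buffer grows. However, $k_s$ is an integer, so it suffices for the sum to be small in a few periods. The next lemma provides such periods.

**LEMMA 3.5.** *Under Assumptions 2.1–2.3, let $I\subset[1,T]$ be an interval. With probability at least $1-Ce^{-c|I|}$, there is $s\in I$ for which the first term on the right-hand side of (3.4) is at most $1/2$.*

*Proof.* See Appendix A.3. ∎

We can now prove the main result.

**THEOREM 3.6.** *Under Assumptions 2.1–2.3, there are $C,c>0$, depending only on $r,\tau,C_0,\beta,\psi$, such that the following hold for every interval $S$ with embedding region (3.1).*

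(a) *With probability at least $1-CNe^{-c\Omega}$, every schedule that is optimal on $F$ equals $x^*$ on $S$.*

(b) *For each $s\in S$,*

$$\mathbb E\max_b\#\{i:b^i_s\ne x^{*i}_s\}\le C\big(1+N^2e^{-c\Omega}\big),$$

*where the maximum is over all schedules that are unitwise optimal on $F$.*

*Proof.* Let $F'$ consist of the periods within distance $2\Omega/3$ of $S$. By (2.4), the wall hypothesis of Proposition 3.4 fails with probability at most $CNe^{-\lambda\Omega}$.

For (a), apply Lemma 3.5 to the $\lfloor\Omega/3\rfloor$ periods immediately before $S$ and to those immediately after $S$. Outside an event of probability $Ce^{-c\Omega}$, we obtain periods $s_-$ and $s_+$ as in that lemma. If one of these intervals is cut short by an end of the horizon, take $s_-=0$ or $s_+=T+1$ instead.

We may assume that the second term in (3.4), with $d=\Omega/3$, is less than $1/2$. Otherwise (a) is trivial after adjusting its constants. Then, for every $b$ optimal on $F$, no discrepancy of any unit contains $s_-$ or $s_+$.

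Swap $x^*$ and $b$ on all periods strictly between $s_-$ and $s_+$, obtaining $x'$ and $b'$. The exchange property applies to every unit, and the dispatch costs are swapped period by period. Thus both new schedules are feasible, and

$$\Gamma(x')+\Gamma(b')=\Gamma(x^*)+\Gamma(b).$$

Since the swap is confined to $F$, we have $\Gamma(b')\ge\Gamma(b)$. Hence $\Gamma(x')\le\Gamma(x^*)$, and uniqueness gives $x'=x^*$. Therefore $b=x^*$ on $S$.

For (b), use the bound $N$ when the wall hypothesis fails and (3.4) otherwise. Lemma 3.3 gives $\mathbb EH_J^2\le Ce^{-2\lambda\ell}$, so the sum in (3.4) has expectation at most $C\sum_\ell(\ell+2/\kappa)\ell e^{-\lambda\ell}\le C$. ∎

**COROLLARY 3.7.** *Under Assumptions 2.1–2.3, let $0<\varepsilon<1/2$ and $\Omega\ge C\log(Nn_0/\varepsilon)$. With probability at least $1-\varepsilon$, the decomposition method returns $x^*$ for every choice of boundary guesses.*

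*Proof.* Apply Theorem 3.6(a) to each $S_k$ and take a union bound. ∎

On this event the concatenated schedule is feasible without any repair, and its production cost is exactly optimal. Part (b) of the theorem concerns a weaker subproblem solver. With a buffer of order $\log N$, a solver that only rules out single-unit improvements schedules a bounded expected number of units incorrectly in each period.

## 4. Lower bounds and exact solution

### 4.1. Necessary buffer sizes

We first show that no method restricted to local data can avoid logarithmic growth in $N$.

**PROPOSITION 4.1.** *For every $\psi$ as in Assumption 2.3, there are $q_1>0$ and instances satisfying Assumptions 2.1 and 2.2 with $r=\tau=C_0=\beta=1$ for which the following holds. If $2\le s<T-\Omega$, any rule that sees only the perturbations up to period $s+\Omega$ determines $x^*_s$ correctly with probability at most $\exp(-Nq_1^{\Omega+3})$.*

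*Proof.* Take $c^i_t=|x^i_t-x^i_{t-1}|$ and zero dispatch costs, so that the units are independent. Let $q_1>0$ bound from below the $\psi$-probabilities of $(2,\infty)$, of $(-\infty,-2)$, and of every real interval of length $1/2$ in $[-2,2]$.

For one unit, put $n=s+\Omega+1$ and $Y_t=\sum_{u=t}^{n-1}\xi_u$. Consider the event

$$\xi_{s-1}>2,\qquad-1<Y_s<-\tfrac12,\qquad|Y_t|<\tfrac14\quad(s<t\le n).$$

Revealing the perturbations backward shows that this event has probability at least $q_1^{\Omega+2}$. On it, the unit is off in period $s-1$. A complete on-run $[t,t']\subset[s,n-1]$ costs $2+Y_t-Y_{t'+1}>0$, so no such run is used.

If $\xi_n>2$, the unit is off in period $n$ and hence in period $s$. If $\xi_n<-2$, it is on in period $n$, and the cheapest starting period is $s$. Thus either prediction is wrong with conditional probability at least $q_1$. By independence, all $N$ predictions are correct with probability at most $(1-q_1^{\Omega+3})^N$. ∎

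The next example shows that (2.1) cannot be dropped. It is a fleet of storage units with no flexible supply other than penalized imbalance.

**PROPOSITION 4.2.** *Let $\psi$ in Assumption 2.3 be symmetric, and let $N$ be odd. There is an instance with $r=2$ and $\tau=C_0=m=1$, satisfying Assumptions 2.1 and 2.2 except for (2.1), with the following property. For every interval $F\subset[2,T-1]$, with probability at least $1-C|F|/N$ there are two schedules optimal on $F$ that differ in every period.*

*Proof.* Let $x^i_t=(e^i_t,e^i_{t-1})$, where $e^i_t\in\{0,1\}$ is a storage level. The function $c^i_t$ enforces consistency of consecutive decisions, and $h^i_t$ enforces $y^i_t=e^i_{t-1}-e^i_t$, both at zero cost. Take $d_t=0$ and $g_t(z)=|z|$. With $n_t=\sum_ie^i_t$, the objective is, up to a constant,

$$\sum_{t,i}\eta^i_te^i_t+\sum_t|n_t-n_{t-1}|,$$

where $\eta^i_t=\xi^i_{t,1}+\xi^i_{t+1,2}$ for $t<T$ and $\eta^i_T=\xi^i_{T,1}$.

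Let $M_t$ be the median of $\eta^1_t,\dots,\eta^N_t$. For $n\in\{(N-1)/2,(N+1)/2\}$, consider the schedule that fills the $n$ cheapest units in every period. Both choices minimize $\sum_i(\eta^i_t-M_t)e^i_t$. A change confined to $F$, with new totals $n+u_t$, therefore increases the cost by at least

$$\sum_{t\in F}M_tu_t+\sum_t|u_t-u_{t-1}|.$$

By summation by parts, this is nonnegative if all initial partial sums of $(M_t)_{t\in F}$ lie in $[-1,1]$. Both schedules are then optimal on $F$.

These medians are independent and symmetric. Hoeffding's inequality gives $\mathbb P(|M_t|>u)\le2e^{-cNu^2}$ for $0\le u\le1$, and hence $\mathbb E\min(M_t^2,1)\le C/N$. Truncation at one and Kolmogorov's maximal inequality show that the condition on the partial sums fails with probability at most $C|F|/N$. ∎

Even when $S$ is a single period, the conclusion of Theorem 3.6(a) thus requires a buffer of order at least $N$ in this example.

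### 4.2. Exact solution in polynomial time

Without perturbations, our problem class contains subset sum already for $T=1$ and $g_1(z)=z^2/N$. Random integer programs with a fixed number of constraints can be solved by enumerating points of small reduced cost [7, 8]. Theorem 3.6 lets us apply that idea to (1.1), whose number of balance constraints grows with $T$. We count as one operation an arithmetic operation or comparison, an evaluation of $c^i_t$ or $\pi^i_t$, or the computation of $G_t(u)$ and $p_t(u)$.

**THEOREM 4.3.** *Under Assumptions 2.1–2.3, for $0<\varepsilon<1/2$ there is an algorithm that uses at most $(NT/\varepsilon)^C$ operations and returns $x^*$ with probability at least $1-\varepsilon$.*

*Proof.* Take $\Omega=\lceil C\log(NT/\varepsilon)\rceil$, $L=2\Omega+1$, and $B=r+5\beta$. If $N<2BL$, dynamic programming over the joint states takes $Te^{CL}$ operations. Assume from now on that $N\ge2BL$.

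Compute $\bar x$ by dynamic programming for each unit. Order the pairs $(i,t)$ first by unit and then by time. Let $P_n$ be problem (1.1) with the decisions at all but the first $n$ pairs fixed to $\bar x$. Each $P_n$ satisfies our assumptions with the same constants. To check Assumption 2.1(b) for a unit fixed after period $t_0$, use the original connecting schedule if $t+\tau\le t_0$, and use $v$ itself otherwise. We solve $P_0,\dots,P_{NT}$ in order.

Let $b$ and $a$ solve $P_{n-1}$ and $P_n$, respectively, where $P_n$ releases the pair $(j,t)$. For problem $P_n$, the schedule $b$ is optimal on both $[1,t-1]$ and $[t+1,T]$. By Theorem 3.6, with probability at least $1-CNe^{-c\Omega}$ we have $a=b$ outside $I=[t-\Omega,t+\Omega]\cap[1,T]$. In that case, $\Gamma(a)\le\Gamma(b[j,a^j])$ and (2.2) give

$$\sum_{i\ne j}\Lambda^i_b(a^i)\le\frac{5\beta L}N.\tag{4.1}$$

The algorithm lists all feasible schedules of $P_n$ that equal $b$ outside $I$ and satisfy (4.1), and selects the cheapest. It fixes one binary variable at a time and discards a branch when the minimum of the left-hand side of (4.1) is too large. That minimum separates over units and is computed by dynamic programming. Listing therefore takes a polynomial number of operations per schedule.

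The length of the list is at most

$$e^{BL}\prod_{i\ne j}Z_i,\qquad Z_i=\sum_ve^{-N\Lambda^i_b(v)},$$

where $v$ ranges over feasible schedules equal to $b^i$ outside $I$. We apply section 2.2 to $P_{n-1}$. If $v$ differs from $b^i$ on a wall core, Lemma 2.7 gives $R^i_b(v)\ge1$. Such schedules contribute at most $e^{BL-N}\le e^{-N/2}$ to $Z_i$.

For the other schedules, $\Lambda^i_b$ is additive over discrepancies, and Proposition 2.8 applies to each discrepancy. Their contribution is at most

$$Z_i'=\sum_{\mathcal J}\prod_{J\in\mathcal J}\chi^i_J\exp\big(B|J|-NU^i_{\max J}\big),$$

where $\mathcal J$ ranges over families of disjoint subintervals of $I$, including the empty family. Since $Z_i'\ge1$, we have $\prod Z_i\le e\prod Z_i'$.

Let $\theta=\lambda/B<1$. Subadditivity of $u\mapsto u^\theta$, independence on disjoint intervals, and (2.4) imply

$$\mathbb E(Z_i')^\theta\le\prod_{J\subset I}\Big(1+\frac{4\alpha}{\theta N}e^{-2\lambda|J|}\Big)\le e^{CL/N}.$$

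The $Z_i'$ are independent, so Markov's inequality bounds the list length by $e^{CL}$ with probability at least $1-e^{-L}$. The algorithm stops if this bound is exceeded. A union bound over the $NT$ steps completes the proof. ∎

## 5. Conclusions

We have shown that overlapping temporal decomposition is exact with high probability for a class of randomly perturbed production cost models with integer variables, linear costs, and hard balance constraints. The sufficient overlap grows logarithmically with the fleet size, and this order cannot be improved. The result depends on flexible supply, without which a storage fleet can require an overlap linear in its size.

Three limitations remain. First, exactness refers to the perturbed problem. Its solution is suboptimal for the unperturbed costs by at most $\|\xi\|_1$, whose mean is $r\sigma$ per unit and period for Laplace perturbations. Second, our constants deteriorate at least exponentially as the scale of the perturbation tends to zero. The results therefore describe scaling in $N$ and $T$ and do not prescribe practical buffer lengths. Third, the proofs do not cover Gaussian or bounded perturbations, or continuous intertemporal variables.

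## Appendix A. Proofs of results in sections 2 and 3

### A.1. Proof of Lemma 2.4

Let $(y,z)$ and $(\hat y,\hat z)$ be optimal dispatches associated with $p$ and $\hat p$. We have

$$h^i_t(\hat u^i,\hat y^i)\ge\pi^i_t(\hat u^i,p)+\langle p,\hat y^i\rangle,\qquad h^i_t(u^i,y^i)=\pi^i_t(u^i,p)+\langle p,y^i\rangle,$$

and $g_t(\hat z)\ge g_t(z)+\langle p,\hat z-z\rangle$. Summing and using the balance constraint proves (a).

The bound on $|w^i|$ follows from Lipschitz continuity of $\pi^i_t$. Using $\hat y^i$ and $y^i$ as trial points gives

$$\pi^i_t(\hat u^i,p)\le\pi^i_t(\hat u^i,\hat p)+\langle\hat p-p,\hat y^i\rangle,\qquad\pi^i_t(u^i,\hat p)\le\pi^i_t(u^i,p)-\langle\hat p-p,y^i\rangle.$$

Thus $w^i\ge\langle\hat p-p,y^i-\hat y^i\rangle$, and $\sum_iw^i\ge\langle\hat p-p,\hat z-z\rangle$. Now (2.1) proves (b).

For (c), only $w^i$ can be nonzero. By (b), $s=N\|\hat p-p\|/\beta$ satisfies $s^2-1\le2s$. Hence $s\le5/2$ and $w^i\le5\beta/N$. Part (a), with $u$ and $\hat u$ interchanged, gives $G_t(\hat u)-G_t(u)\le\Delta^i(\hat p)=\Delta^i(p)+w^i$. ∎

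### A.2. Proof of Lemma 3.3

Put $s_\ell=10\beta\ell+1/\kappa$ and $\zeta=9e^{2\lambda\ell}$. The variable $\nu_J(s)$ is a sum of independent indicators. By (2.4), its mean is at most $4\alpha e^{-3\lambda\ell}s=\vartheta_\ell s/\zeta$. Therefore

$$\mathbb P(\nu_J(s)\ge n)\le\zeta^{-n}\,\mathbb E\zeta^{\nu_J(s)}\le\zeta^{-n}e^{\vartheta_\ell s}.$$

If $H_J\ge H$, then (3.3) fails for some $X$ with $H-1$ in place of $H_J$. Taking $j=\lfloor\vartheta_\ell(X-1/\kappa)_+\rfloor+1$, we obtain $\nu_J(s_\ell+j/\vartheta_\ell)\ge j+H-1$. Consequently,

$$\mathbb P(H_J\ge H)\le e^{\vartheta_\ell s_\ell}\zeta^{1-H}\sum_{j\ge1}(e/\zeta)^j\le4e^{\vartheta_\ell s_\ell}\zeta^{-H}.\tag{A.1}$$

This proves the tail bound, since $\sup_\ell\vartheta_\ell s_\ell<\infty$.

The event that $NU^i_{\max J}>s_\ell$ for all $i$ has probability $e^{-\alpha s_\ell}$. Conditional on it, the variables $NU^i_{\max J}-s_\ell$ have the original exponential law. The same calculation, with $s_\ell$ replaced by zero, bounds the conditional probability of $H_J\ge1$ by $4/9$. Hence $\mathbb P(H_J=0)\ge e^{-\alpha s_\ell}/2$. Using this bound for small $\ell$ and (A.1) for large $\ell$ gives a uniform positive lower bound. ∎

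### A.3. Proof of Lemma 3.5

We use Harris's inequality [12]: for finitely many increasing events determined by independent real random variables, the probability of their intersection is at least the product of their probabilities.

For an interval $J$ and an integer $H\ge1$, assign to the event $A_{J,H}=\{H_J\ge H\}$ the *size* $n=\ell H$. Its *shadow* is the set of integers within distance $Mn$ of $J$, where $M$ is a large integer constant. A shadow has at most $3Mn$ elements. Call a period *clear* if it lies in the shadow of no event that occurs.

Suppose $s$ is clear and $H_J\ge1$. Then $d_J:=\operatorname{dist}(s,J)>M\ell H_J$. If $\kappa M/2\ge\lambda+3$, it follows that

$$e^{-\kappa d_J}\ell e^{\lambda\ell}H_J^2\le e^{-(\kappa M/2-\lambda-3)}\,e^{-\kappa d_J/2-\ell}.$$

Since $\sum_Je^{-\kappa d_J/2-\ell}\le C$, we can fix $M$ so that every clear period satisfies the conclusion of the lemma. It remains to find a clear period in $I$.

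At most $3Mn^2$ events of size $n$ have a shadow containing a given period. By Lemma 3.3, each has probability at most $Ce^{-2\lambda n}$ and at most $1-c$. Their complements are increasing events. Harris's inequality and $1-u\ge e^{-u/c}$ for $0\le u\le1-c$ show that each period is clear with probability at least a constant $\gamma>0$.

Call an event *small* if its size is at most an integer $L$, to be chosen, and *large* otherwise. Choose $k\ge|I|/(7ML)$ periods of $I$ spaced $7ML$ apart. Each avoids the shadows of all occurring small events with probability at least $\gamma$. These $k$ events are independent, because they depend on disjoint sets of variables. By the Chernoff bound, at least $\gamma k/2$ of them hold, except with probability $e^{-\gamma k/8}$.

If that many hold but $I$ has no clear period, then shadows of occurring large events cover at least $\gamma k/2$ periods of $I$. Any finite family of intervals has a disjoint subfamily whose total length is at least half that of the union. We therefore obtain occurring large events, with disjoint shadows meeting $I$, whose sizes sum to at least $\gamma k/(12M)$.

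Events with disjoint shadows are independent. A union bound over such families, weighted by their sizes, bounds the probability of this outcome by

$$e^{-\lambda\gamma k/(12M)}\prod_A\big(1+e^{\lambda n(A)}\mathbb P(A)\big)\le\exp\Big(-\frac{\lambda\gamma|I|}{84M^2L}+C|I|\sum_{n>L}n^2e^{-\lambda n}\Big),$$

where the product is over large events $A$, of size $n(A)$, whose shadows meet $I$. The constant $\gamma$ does not depend on $L$. We can thus fix $L$ so that the second term in the exponent is at most half the magnitude of the first. Both exceptional probabilities are then at most $e^{-c|I|}$. ∎
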